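# WHY DO TWO CANDIDATES DECIDE WHETHER SHARING A SAMPLED PREFIX CAN PAY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Candidates that continue one sampled prefix cost less than independent candidates, but they tend to fail together. Anonymous (2026) settled this trade for a fixed question with success probability strictly between zero and one, when continuations follow the policy of independent sampling. At equal expected cost, independent sampling is at least as likely to find a correct answer as every preset single-level allocation exactly when $\rho\ge s$. Here $\rho$ is the prefix's share of success variance and $s$ is its share of generation. The original proof takes five steps for sufficiency and a separate proposition for necessity. **We prove the same theorem with one application of Jensen's inequality and one of the arithmetic–geometric mean inequality.** The first bounds the failure probability of the shared candidates from below by an increasing function of $\rho$. The second bounds that of the independent candidates from above by the same function of $s$. Both are equalities for two candidates on one prefix, which gives the converse.

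## 1 INTRODUCTION

A set of reasoning candidates **covers** a question if at least one of them is correct (Chen et al., 2021; Brown et al., 2024). Branching several candidates from one prefix buys more of them for a given number of tokens, at the price of correlating their outcomes. The main theorem of Anonymous (2026, Theorem 2) says when this can be worthwhile. It concerns one question with success probability $0<\mu<1$, prefixes sampled independently from the generation policy, continuations drawn from that same policy, and group sizes fixed in advance. Some such allocation beats independent sampling at equal expected cost exactly when the prefix's share $\rho$ of success variance is below its share $s$ of generation.

The criterion is that of the smallest shared allocation, two candidates on one prefix. The only earlier proof we know extends it to larger allocations through log-convexity of moments, an auxiliary sampler with a binomial number of candidates, and an optimality property of randomized rounding. We ask: **can the two procedures be compared directly?**

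They can, once the first candidate of each prefix is set aside. These candidates are independent samples, so they contribute the same factor to both failure probabilities. Three observations handle the remaining candidates, and together they form the proof in Section 3.

- **On the shared side, what remains is a power of a moment.** After one failure, a prefix has mean success probability $\mu(1-\rho)$. Replacing its success probability by this mean can only lower the probability that all candidates fail.
- **On the independent side, what remains is a product.** Padded with ones, it has one factor for each remaining shared candidate, and the factors average to $1-\mu(1-s)$. Replacing each factor by this mean can only raise the product.
- **With one candidate remaining, neither replacement changes anything.** The comparison of $\rho$ with $s$ is therefore necessary as well as sufficient.

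The theorem and the two bounds are due to Anonymous (2026). Our contribution is their shorter derivation, which assumes no result of that paper. Section 4 compares the proofs, and Appendix B credits the classical ideas involved.

## 2 TWO PROCEDURES AT ONE BUDGET

**Conditional success.** Fix a question, a generation policy $\pi$ and a position $m$. A complete candidate has length $T$, with $0<L=\mathbb E[T]<\infty$. Its prefix $H$ consists of its first $m$ tokens, or of all its tokens if it stops sooner. Let $V$ be the probability that the candidate is correct given $H$, and put

$$
\mu=\mathbb E[V],\qquad \rho=\frac{\operatorname{Var}(V)}{\mu(1-\mu)},\qquad s=\frac{\mathbb E[\min(T,m)]}{L}. \tag{1}
$$

We assume $0<\mu<1$, so that $\rho$ is defined. These are the quantities $\mu_q$, $\rho_q(m)$ and $s_q(m)$ of Anonymous (2026).

**Shared generation.** A preset single-level allocation $G\times b$, with integers $G,b\ge1$ fixed before sampling, draws $G$ independent prefixes from $\pi$ and continues each $b$ times. Given the prefixes, the continuations are independent. The policy is **matched**, meaning that each continuation has the conditional law of the rest of a candidate given its prefix. All $Gb$ candidates therefore fail with probability

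$$
P_{\rm sh}=\big(\mathbb E[(1-V)^b]\big)^G. \tag{2}
$$

**Budget accounting.** A prefix has expected length $sL$. A prefix followed by a continuation is a complete candidate, so a continuation has expected length $(1-s)L$. The allocation thus costs $k_{\rm eq}L$ tokens in expectation, where

$$
k_{\rm eq}=Gs+Gb(1-s)=G+M(1-s),\qquad M=G(b-1). \tag{3}
$$

The integer $M$ counts the candidates beyond the first on each prefix.

**Independent generation.** Let $\theta=k_{\rm eq}-\lfloor k_{\rm eq}\rfloor$. Independent sampling at the same expected cost draws $\lfloor k_{\rm eq}\rfloor$ complete candidates, and one more if an independent coin of bias $\theta$ lands heads. It fails with probability

$$
P_{\rm ind}=(1-\mu)^{\lfloor k_{\rm eq}\rfloor}(1-\mu\theta). \tag{4}
$$

## 3 WHAT AVERAGING DOES TO EACH SIDE

**Theorem 1** (the sharing criterion; Anonymous, 2026, Theorem 2)**.** *Fix a question with $0<\mu<1$ and a position $m$, under a matched policy. Then $P_{\rm ind}\le P_{\rm sh}$ holds for all preset single-level allocations $G\times b$ if and only if $\rho\ge s$.*

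*Proof.* For $b=1$ both probabilities equal $(1-\mu)^G$. Let $b\ge2$, so that $M\ge1$.

*Shared candidates.* Conditioning a prefix on the failure of its first continuation gives the expectation $\mathbb E_*[X]=\mathbb E[(1-V)X]/(1-\mu)$, for which

$$
\mathbb E_*[V]=\frac{\mu-\mu^2-\operatorname{Var}(V)}{1-\mu}=\mu(1-\rho).
$$

By (2) and Jensen's inequality for $x\mapsto x^{b-1}$,

$$
\frac{P_{\rm sh}}{(1-\mu)^G}=\Big(\mathbb E_*\big[(1-V)^{b-1}\big]\Big)^G\;\ge\;\big(1-\mu(1-\rho)\big)^M. \tag{5}
$$

*Independent candidates.* Write $k_{\rm eq}-G=M(1-s)\in[0,M]$ as $p_1+\dots+p_M$, using as many ones as possible, then the fractional part $\theta$ if it is nonzero, then zeros. The $p_i$ have mean $1-s$. By (4) and the arithmetic–geometric mean (AM–GM) inequality,

$$
\frac{P_{\rm ind}}{(1-\mu)^G}=\prod_{i=1}^M(1-\mu p_i)\;\le\;\big(1-\mu(1-s)\big)^M. \tag{6}
$$

If $\rho\ge s$, then (5) and (6) give $P_{\rm ind}\le P_{\rm sh}$. For the allocation $1\times2$ we have $M=b-1=1$ and both are equalities, so $\rho<s$ gives $P_{\rm ind}>P_{\rm sh}$. $\square$

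**An example.** Let $V$ equal $0$, $\frac12$ and $1$ with probabilities $\frac14$, $\frac12$ and $\frac14$, and let $s=\frac12$. Then $\mu=\rho=\frac12$. The allocation $1\times3$ has $M=2$, $k_{\rm eq}=2$ and $(p_1,p_2)=(1,0)$. The two bounds meet at $\frac12(\frac34)^2=\frac9{32}$, between $P_{\rm ind}=\frac8{32}$ and $P_{\rm sh}=\frac{10}{32}$.

Sharing loses here even though $\rho=s$. The equality case of AM–GM identifies the only possible tie when $0<s<1$ (Appendix A).

**Corollary 1** (ties)**.** *In the setting of Theorem 1, suppose that $0<s<1$ and $\rho\ge s$. Every allocation with $b\ge2$ has $P_{\rm ind}<P_{\rm sh}$, except that $1\times2$ ties when $\rho=s$.*

**Scope.** The proof of Theorem 1 allows any distribution of $V$ on $[0,1]$ with $0<\mu<1$, any dependence between length and correctness, and the endpoint values $0$ and $1$ of $\rho$ and $s$. Anonymous (2026) also notes that the criterion holds for preset groups of unequal sizes and for branching at a bounded stopping time. The same proof gives both extensions (Appendix A).

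## 4 WHAT THE PROOF NO LONGER NEEDS

Both proofs start from the model and cost formula of Section 2, and both compute one second moment. Table 1 lists the rest of each argument.

Table 1: The two proofs. Step and proposition numbers refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Bound shared failure | Prove log-convexity of the moments by Cauchy–Schwarz, then telescope their ratios (Steps 1 and 2) | Jensen, in (5) |
| Bound independent failure | Build an auxiliary sampler for one prefix, combine $G$ copies into a binomial count, then show that adjacent-integer rounding is optimal among all counts with that mean (Steps 3 to 5) | AM–GM, in (6) |
| Prove necessity | Compute two-candidate coverage separately (Proposition 1) | The case $M=1$ of (5) and (6) |

**The fractional budget.** Most of the saving is in the second row. Rounding cannot be ignored, because $(1-\mu)^{k_{\rm eq}}$ is a lower bound on $P_{\rm ind}$ and the theorem needs an upper bound. The original proof obtains one by comparing random candidate counts. Equation (6) uses the fact that $P_{\rm ind}$ is already a product, whose factors have an arithmetic mean fixed by the budget. No third sampling procedure is needed, and no statement about general random counts.

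## 5 CONCLUSION

Under the assumptions of Theorem 1, the sharing criterion compares two averages. A further continuation of a once-failed prefix succeeds with probability $\mu(1-\rho)$, while the same expected tokens buy success probability $\mu(1-s)$ from independent sampling. For two candidates these averages are the whole comparison. For more candidates, variation around them can only hurt the shared procedure and help the independent one. Like the original theorem, the argument concerns one question at a time. It does not cover prefixes selected by a score, group sizes chosen after seeing a prefix, or trees with several levels.

## REPRODUCIBILITY STATEMENT

No result depends on an experiment or a computer calculation. Section 3 contains the complete proof of Theorem 1, and Appendix A proves the two textbook inequalities that it uses.

## A PROOFS

This appendix records the two elementary inequalities, then proves Corollary 1 and the extensions mentioned in Section 3. The assumptions of Section 2 remain in force.

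**Jensen's inequality for powers.** Let $X\in[0,1]$ be a random variable with mean $c>0$, and let $d\ge1$ be an integer. The convex function $x^d$ lies above its tangent at $c$, so $X^d\ge c^d+dc^{d-1}(X-c)$. Taking expectations gives $\mathbb E[X^d]\ge c^d$. Equation (5) applies this under $\mathbb E_*$ to $X=1-V$, which is positive almost surely under that law.

**The AM–GM inequality.** Let $x_1,\dots,x_M>0$ have mean $c$. Multiplying the inequalities $x_i/c\le e^{x_i/c-1}$ gives $\prod_i x_i\le c^M$, strictly unless every $x_i$ equals $c$. Equation (6) applies this to $x_i=1-\mu p_i>0$.

*Proof of Corollary 1.* If $M\ge2$, at least one $p_i$ is $0$ or $1$, whereas their mean $1-s$ lies strictly between these values. The $p_i$ are then not all equal, so (6) is strict and $P_{\rm ind}<P_{\rm sh}$. If $M=1$, the allocation is $1\times2$, and equality in (5) and (6) gives $P_{\rm sh}-P_{\rm ind}=\mu(1-\mu)(\rho-s)$. $\square$

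**Groups of unequal sizes.** Give the $G$ prefixes preset numbers $b_1,\dots,b_G\ge1$ of continuations, and put $M=\sum_g(b_g-1)$. The budget is again $k_{\rm eq}=G+M(1-s)$. If $M=0$, the procedures tie. Otherwise (6) is unchanged, and (5) becomes

$$
\frac{P_{\rm sh}}{(1-\mu)^G}=\prod_{g:\,b_g\ge2}\mathbb E_*\big[(1-V)^{b_g-1}\big]\;\ge\;\big(1-\mu(1-\rho)\big)^M.
$$

This proves sufficiency, and $1\times2$ still proves necessity.

**Branching at a stopping time.** Let $\tau$ be bounded, with the event $\{\tau=j\}$ determined by the first $j$ tokens, and let $H$ be the prefix cut at $\tau$. For any possible value $h$ of $H$, a candidate has $H=h$ exactly when it begins with $h$, where a stopped prefix records that it has stopped. The rest of the candidate given $H=h$ therefore has the policy's continuation law from $h$. Define $V$ from this prefix and set $s=\mathbb E[\min(T,\tau)]/L$. Equations (2) to (4) then hold as before, and the proof of Theorem 1 applies unchanged.

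## B RELATED WORK

**The sharing criterion.** The model, Theorem 1 and its two extensions come from Anonymous (2026). The bound in (5) is the lower bound of their Proposition 2, applied to $G$ prefixes. The value $\mu(1-\rho)$ appears in their Proposition 3 as the success probability of a retry. The bound in (6) is what their Steps 3 to 5 establish. We use the retry distribution to prove the first bound and a padded product to prove the second.

**Classical inequalities.** The passage from $\mathbb E$ to $\mathbb E_*$ is size-biasing by $1-V$. Reweighting and then applying Jensen's inequality is a standard route to moment inequalities of Hölder and Lyapunov type, of which (5) is an instance; see Hardy et al. (1952) for these inequalities and for AM–GM. Hoeffding (1956) showed that, for a fixed number of independent Bernoulli trials with a fixed total mean, equal probabilities maximize the expectation of a convex function of the count. Gleser (1975) refined Hoeffding's comparisons through majorization. Equation (6) can be read as the case $j\mapsto(1-\mu)^j$ of Hoeffding's result. In that case the expectation factors, so AM–GM suffices and neither paper is needed.

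**Correlated attempts and budgets.** Eckhardt & Lee (1985) model coincident software failures through a shared random failure probability, as in (2). Bay & Yearick (2026, Proposition 3) apply Jensen's inequality to such a mixture, without conditioning on a failure, to show that correlation lowers coverage at an equal number of candidates. That comparison does not account for the tokens that sharing saves. Dong & Shigida (2026) rank independently repeated solvers by log failure probability per unit cost, after relaxing the integer counts that (4) retains. Two-stage sampling weighs intraclass correlation against cost when the goal is to estimate a mean (Cochran, 1977), a problem that Xiao (2026) studies for rollouts from shared checkpoints.
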